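# Tight Approximation Thresholds for Dominated Submodular Costs over Matroids and Top-K Visibility over Partition Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry and Gomez Rodriguez showed that, under a matroid constraint, the greedy algorithm has approximation factor $(1-\alpha)/(2-\alpha)$ for nondecreasing functions of generalized curvature $\alpha$. They applied this result to two families of objectives. We determine how far the guarantee can be improved on each.

The first family consists of differences $F_1-F_2$ of normalized nondecreasing submodular functions in which every marginal cost is at most $\alpha$ times the marginal benefit. If $F_1$ has total curvature at most $\kappa$ and both functions can be evaluated, the optimal polynomial-time factor over matroids is, up to any $\varepsilon>0$,
$$(1-\alpha)\min\Big\{1,\ \frac{e-\kappa}{e-(e-1)\alpha\kappa}\Big\}.$$
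It is attained by a deterministic algorithm that never evaluates the cost. With no curvature assumption and $0<\alpha<1$, every efficient algorithm that evaluates only $F_1-F_2$ is strictly worse.

The second family is top-$K$ visibility in link recommendation. For recorded posting histories, and for Poisson posting with integer rates given in unary, we show that the threshold over partition matroids is $1/2$. A randomized algorithm attains it (up to $\varepsilon$ in the Poisson model), and every larger constant is NP-hard.

## 1 Introduction

Maximizing a nondecreasing submodular function under a matroid constraint has a known approximation threshold. The factor $1-1/e$ can be achieved (Calinescu et al., 2011; Filmus and Ward, 2014) and cannot be improved efficiently (Nemhauser and Wolsey, 1978; Feige, 1998). For total curvature $\kappa$, the threshold is $1-\kappa/e$ (Sviridenko et al., 2017).

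Much less is known without submodularity. Gatmiry and Gomez Rodriguez (2018) proved two guarantees for the greedy algorithm. The first depends on the submodularity ratio and decays with the rank. Feldman and Ward (2026) showed that some decay is necessary, and Zhang et al. (2026) found its exact order. The second guarantee is $(1-\alpha)/(2-\alpha)$, where $\alpha$ is the generalized curvature, and it was applied in two settings.

- In sensor placement, the objective is a submodular benefit minus a submodular cost. Such differences are inapproximable in general (Iyer and Bilmes, 2012). The guarantee applies when marginal costs are at most $\alpha$ times marginal benefits.
- In link recommendation, the objective counts selected stories in the top $K$ positions of users' feeds. If posting rates vary by a factor of at most $\xi$ and the feeds are sufficiently filled, the resulting factor is $\Omega(\xi^{-2}K^{-1/2})$. It improves to $\Omega(\xi^{-2})$ if each broadcaster contributes little to each feed.

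Other algorithms for non-submodular objectives have since been analyzed (Gong et al., 2019; Thiery and Ward, 2022; Fu et al., 2026). To our knowledge, the best possible factor was not known in either setting. Our results are as follows.

**(i)** For dominated costs and a benefit of total curvature at most $\kappa$, we achieve, up to $\varepsilon$ and on every matroid, the factor
$$\rho(\alpha,\kappa)=(1-\alpha)\min\Big\{1,\ \frac{e-\kappa}{e-(e-1)\alpha\kappa}\Big\}.$$
For $\alpha\ge 1/(e-1)\approx0.582$ this equals $1-\alpha$. In that range, an arbitrary submodular benefit is no harder than a linear one.

**(ii)** We show that $\rho(\alpha,\kappa)$ is optimal. A larger constant requires exponentially many queries, even under a cardinality constraint, and is NP-hard for explicit functions under a partition matroid.

**(iii)** For $\kappa=1$, we show that efficient algorithms that evaluate only the difference cannot exceed $1-e^{-(1-\alpha)}$. Thus (i) beats every method that treats the objective as a black box.

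**(iv)** For top-$K$ visibility under any partition matroid, we give a $1/2$-approximation, with no dependence on $\xi$ or $K$, and we prove a matching hardness result. Section 4 specifies the two input models. The algorithm covers the per-broadcaster budgets of Gatmiry and Gomez Rodriguez, while the hard instances use a different partition.

The table compares the factors for dominated costs when $\kappa=1$.

| Method | Factor | $\alpha=\frac14$ | $\alpha=\frac12$ | $\alpha=\frac34$ |
|---|---|---|---|---|
| Greedy | $(1-\alpha)/(2-\alpha)$ | 0.429 | 0.333 | 0.200 |
| Maximize the benefit, standard analysis | $(1-\alpha)(1-1/e)$ | 0.474 | 0.316 | 0.158 |
| Limit for black-box methods | $1-e^{-(1-\alpha)}$ | 0.528 | 0.393 | 0.221 |
| Optimal | $\rho(\alpha,1)$ | 0.563 | 0.462 | 0.250 |

**Notation.** The ground set is $V$, with $n=|V|$, and the matroid has rank $r$. We write $F(A\mid S)=F(S\cup A)-F(S)$ and omit braces around singletons. A function is normalized if $F(\emptyset)=0$. We write $x_+=\max\{x,0\}$, and $OPT$ denotes the optimal value.

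## 2 Preliminaries

We first define the class of differences that we study. We then state the hard problem used in both of our reductions.

**Definition 1.** Let $0\le\alpha<1$. A pair $(F_1,F_2)$ of normalized nondecreasing submodular functions is *$\alpha$-dominated* if
$$F_2(v\mid S)\le\alpha F_1(v\mid S)\qquad\text{for all }v\in V,\ S\subseteq V.$$
We call $F_1$ the benefit, $F_2$ the cost and $G=F_1-F_2$ the net value.

Gatmiry and Gomez Rodriguez (2018) showed that such a $G$ has generalized curvature at most $\alpha$. That is, $G(v\mid A)\ge(1-\alpha)G(v\mid B)$ whenever $A\subseteq B$.

**Definition 2.** The benefit has *total curvature at most* $\kappa\in[0,1]$ if $F_1(v\mid V-v)\ge(1-\kappa)F_1(v)$ for all $v$. The case $\kappa=1$ imposes no restriction.

An instance of Label Cover is a bipartite graph on $U\cup W$, with all vertices of $W$ of equal degree, and a map $P_{uw}:\Sigma'\to\Sigma$ on each edge. A labeling satisfies $uw$ if $P_{uw}$ sends the label of $u$ to the label of $w$. For every $\delta>0$, there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

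A *$t$-test* is a tuple $(w,u_1,\dots,u_t)$ in which the $u_s$ are neighbors of $w$, possibly repeated. A labeling $a:U\to\Sigma'$ gives the $t$ *answers* $P_{u_sw}(a(u_s))$. The following is a standard version of Feige's multi-prover system.

**Lemma 1.** *For every $t\ge2$ and $\eta>0$, there are constant-size alphabets for which it is NP-hard to distinguish between these cases:*

- *YES: some labeling gives $t$ equal answers in every test.*
- *NO: every labeling gives $t$ distinct answers in at least a $1-\eta$ fraction of the tests.*

*Proof.* A satisfying labeling gives the YES case. Otherwise, fix a labeling of $U$ and label each $w$ by the answer of a random neighbor. The expected fraction of satisfied edges equals the probability that two given positions of a random test agree. This probability is therefore at most $\delta$. Take $\delta=\eta/t^2$ and use a union bound. ∎

## 3 Approximation Guarantees and Lower Bounds

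This section establishes the threshold $\rho(\alpha,\kappa)$. We give the algorithm first and the matching instances second.

### 3.1 An algorithm that ignores the cost

The following theorem shows that one set, computed from the benefit alone, is good for all dominated costs simultaneously.

**Theorem 1.** *Given $\alpha\in[0,1)$, $\kappa\in[0,1]$, $\varepsilon>0$, an independence oracle for a matroid, and a value oracle for a benefit $F_1$ of total curvature at most $\kappa$, a deterministic algorithm finds a base $S$ in time $2^{O(1/\varepsilon)}\mathrm{poly}(n)$ such that*
$$G(S)\ge(\rho(\alpha,\kappa)-\varepsilon)\,OPT$$
*for every $\alpha$-dominated pair $(F_1,F_2)$.*

*Proof.* Let $\ell(A)=(1-\kappa)\sum_{v\in A}F_1(v)$ and $g=F_1-\ell$. The function $g$ is normalized and submodular, and it is nondecreasing by the curvature bound. Subadditivity of $F_1$ gives $g\le\kappa F_1$. Let $M$ be the largest benefit of an independent singleton. For an integer $L\ge1$, put $e_L=(1+1/L)^L\in[2,e)$.

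We use the following lemma, proved in Appendix A.

**Lemma 2.** *For $\mu\in[0,1]$ and $\delta>0$, a deterministic algorithm finds, in time $2^{O(L)}\mathrm{poly}(n,1/\delta)$, a base $S$ such that every base $O$ satisfies*
$$g(S)+\mu\ell(S)\ \ge\ \Big(1-\frac2{e_L}\Big)g(O)+\frac1{e_L}\,g(S\cup O)+\mu\ell(O)-\delta M. \tag{1}$$

Choose
$$a=\min\Big\{\alpha,\frac1{e-1}\Big\},\qquad \sigma=\frac{e_L-\kappa}{1+a(1-\kappa)},\qquad \theta=a\sigma,\qquad \mu=1-\frac{\theta}{e_L}.$$
Since $a(e_L-1)\le1$, we have $0\le\theta\le1$.

Let $O$ be a base that maximizes the nondecreasing function $G$, and put $D=F_1(O\mid S)$. Then
$$g(S\cup O)\ge\theta\big(g(S)+g(O\mid S)\big)+(1-\theta)g(O),\qquad g(O\mid S)+\ell(O)\ge D.$$
Multiplying (1) by $e_L$ and substituting these inequalities gives
$$\begin{aligned}(e_L-\theta)F_1(S)&\ge(e_L-2\theta)F_1(O)-(1-\theta)g(O)+\theta D-e_L\delta M\\&\ge\big(e_L-\kappa-(2-\kappa)\theta\big)F_1(O)+\theta D-e_L\delta M\\&=\sigma\big[(1-a)F_1(O)+aD\big]-e_L\delta M.\end{aligned}$$
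Submodularity gives $D\le F_1(O)$, so replacing $a$ by $\alpha$ does not increase the bracket. Also $e_L/(e_L-\theta)\le2$. Hence
$$F_1(S)\ge\chi\big[(1-\alpha)F_1(O)+\alpha D\big]-2\delta M,\qquad \chi=\frac{\sigma}{e_L-\theta}=\frac{e_L-\kappa}{e_L-(e_L-1)a\kappa}\le1. \tag{2}$$

We now bring in the cost. The function $H=\alpha F_1-F_2$ is normalized and nondecreasing, and $G=(1-\alpha)F_1+H$. In particular, $(1-\alpha)M\le OPT$. Since $F_2$ is nondecreasing,
$$H(O)\le H(S)+H(O\mid S)\le H(S)+\alpha D.$$
Combining this with (2) and $H(S)\ge0$, we obtain
$$\begin{aligned}G(S)&\ge(1-\alpha)\chi\big[(1-\alpha)F_1(O)+\alpha D+H(S)\big]-2\delta\,OPT\\&\ge\big((1-\alpha)\chi-2\delta\big)OPT.\end{aligned}$$
Finally, $(1-\alpha)\chi\ge\rho(\alpha,\kappa)-O(1/L)$. Take $L=O(1/\varepsilon)$ large enough and $\delta=\varepsilon/4$. ∎

**Remarks.** The algorithm in Lemma 2 is the non-oblivious local search of Filmus and Ward (2014), in the deterministic form of Buchbinder and Feldman (2024). Separating a linear part follows Sviridenko et al. (2017). The improvement comes from keeping the term $g(S\cup O)$ in (1) and choosing $\mu$ to match the cost bound. Informally, $O$ can have a large cost advantage over $S$ only if $D$ is large, and then (2) guarantees a larger benefit.

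For $\kappa=1$ we have $\ell=0$, so the algorithm need not know $\alpha$. The proof also never uses submodularity of $F_2$. It applies to any normalized objective whose marginal gains lie between $1-\alpha$ and $1$ times those of a known benefit. Gupta et al. (2018) studied greedy algorithms under a condition of this kind.

### 3.2 Matching lower bounds

The next two theorems show that access to the cost does not improve the factor, while access to the net value alone gives a smaller one. The query bounds apply to randomized algorithms and expected values.

**Theorem 2.** *Fix $\alpha\in[0,1)$, $\kappa\in[0,1]$ and $\varepsilon>0$. Consider $\alpha$-dominated pairs whose benefit has total curvature at most $\kappa$.*

*(a) Under a cardinality constraint, achieving the factor $\rho(\alpha,\kappa)+\varepsilon$ requires $2^{\Omega(n)}$ value queries to $F_1$ and $F_2$.*

*(b) For rational $\alpha,\kappa$, achieving this factor is NP-hard under a partition matroid, with explicitly given functions that can be evaluated in polynomial time.*

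**Theorem 3.** *Fix $\alpha\in[0,1)$ and $\varepsilon>0$. Suppose that only the net value of an $\alpha$-dominated pair can be queried, and that no curvature bound is assumed. Under a cardinality constraint, achieving the factor $1-e^{-(1-\alpha)}+\varepsilon$ requires $2^{\Omega(n)}$ queries.*

Both query bounds rely on one construction, given in Appendix B.

**Lemma 3.** *Fix $\beta\in(0,1]$ and $\eta\in(0,1/8)$. There are integers $\tau,C\ge1$ with the following property. Let $r\ge2$, $n=Cr$ and $b=\lceil\eta r\rceil$. Given $O\subseteq V$ of size $r$, write $i=|S\setminus O|$ and $j=|S\cap O|$, and call $S$ typical if $j\le b$ or $i\ge\tau r$. There are functions $\Gamma_O$, and a function $\Gamma$ independent of $O$, such that:*

1. *$\Gamma_O=\Gamma$ on typical sets, and $\Gamma(S)\le1-(1-\beta/r)^r$ when $|S|\le r$.*
2. *$\Gamma_O(O)\ge1-\eta-b/r$, and $\Gamma_O(v)\le1/r$ for every $v$.*
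3. *$\Gamma_O$ is the net value of a $(1-\beta)$-dominated pair. In particular, it is submodular when $\beta=1$.*
4. *For uniformly random $O$, each fixed set is atypical with probability at most $e^{-\eta^2r/2}$.*

*Proof of Theorem 3.* Take $\beta=1-\alpha$, the objective $G=\Gamma_O$ for random $O$, and the constraint $|S|\le r$.

Fix the random bits of an algorithm that makes at most $e^{\eta^2r/4}$ queries, and run it on $\Gamma$. With probability $1-o(1)$ over $O$, all its queries and its output are typical. In that event it behaves identically on $\Gamma_O$. Averaging over the random bits, its expected factor on some instance is at most
$$\frac{1-(1-\beta/r)^r}{1-\eta-b/r}+o(1).$$
As $r\to\infty$, this tends to $(1-e^{-\beta})/(1-2\eta)$. Choose $\eta$ small. ∎

*Proof of Theorem 2.* It suffices to prove both parts with $\rho(\alpha,\kappa)$ replaced by
$$\frac{(1-\alpha)(1-\kappa/e)}{1-\alpha\kappa(1-1/e)}. \tag{3}$$
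This is the second branch of $\rho(\alpha,\kappa)$. The instances for curvature $0$ are also admissible, and they give the first branch, $1-\alpha$.

(a) Apply Lemma 3 with $\beta=1$. Put $\lambda=1-(1-1/r)^r$ and define
$$\begin{aligned}F_1(S)&=\kappa\Gamma_O(S)+(1-\kappa)\frac{|S|}r,\\ F_2(S)&=\alpha\Big[\kappa\min\{\Gamma_O(S),\lambda\}+(1-\kappa)\frac{\min\{i+\min\{j,b\},\,r\}}r\Big].\end{aligned}$$
Truncating a nondecreasing submodular function preserves both properties and does not increase any marginal gain. Thus the pair is $\alpha$-dominated. Every singleton has benefit at most $1/r$, and every new element adds at least $(1-\kappa)/r$. So the total curvature is at most $\kappa$.

On typical sets we may replace $\Gamma_O$ by $\Gamma$, and the last numerator by $\min\{|S|,r\}$. Both oracles then agree with functions independent of $O$. A typical feasible set has $F_2(S)=\alpha F_1(S)$, and so
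$$G(S)\le(1-\alpha)(\kappa\lambda+1-\kappa),\qquad\text{whereas}\qquad G(O)\ge1-\alpha\kappa\lambda-\eta-b/r.$$
The argument for Theorem 3 now gives (3), up to an error that vanishes with $\eta$ and $1/r$.

(b) Start from Lemma 1. Let $V=U\times\Sigma'$ and allow one element for each $u\in U$, so that bases correspond to labelings. For a test $(w,u_1,\dots,u_t)$ and a set $S$, let $Y=\{(s,a):(u_s,a)\in S\}$. Define
$$\Lambda(S)=\frac{|Y|}t,\qquad \Delta(S)=\frac{|\{P_{u_sw}(a):(s,a)\in Y\}|}t,$$
$$\Theta(S)=\Pr_\zeta\big[\zeta(P_{u_sw}(a))=s\text{ for some }(s,a)\in Y\big],$$
where $\zeta:\Sigma\to\{1,\dots,t\}$ is uniformly random. The function $\Lambda$ is linear. The functions $\Delta$ and $\Theta$ are weighted coverage functions whose singleton values are at most those of $\Lambda$.

Put $\lambda=1-(1-1/t)^t$. Let $F_1$ and $F_2$ be the averages, over all tests, of
$$\kappa\Theta+(1-\kappa)\Lambda\qquad\text{and}\qquad\alpha\big[\kappa\min\{\Theta,\lambda\}+(1-\kappa)\Delta\big].$$
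As in (a), the pair is $\alpha$-dominated and $F_1$ has total curvature at most $\kappa$. Both functions can be evaluated in polynomial time, since $t$ and $|\Sigma|$ are constants.

On a base, $\Lambda=1$ and each test has net value at most $1$. Equal answers give $\Theta=1$ and $\Delta=1/t$. Distinct answers give $\Theta=\lambda$ and $\Delta=1$. Therefore
$$\text{YES: }\ OPT\ge1-\alpha\kappa\lambda-1/t,\qquad\text{NO: }\ OPT\le(1-\alpha)(\kappa\lambda+1-\kappa)+\eta.$$
The ratio of these bounds tends to (3) as $t\to\infty$ and $\eta\to0$. ∎

**Corollary 1.** *For $0<\alpha<1$ and $\kappa=1$, a value oracle for the benefit alone permits a strictly better polynomial-time factor than a value oracle for the objective alone.*

*Proof.* With $\beta=1-\alpha$, we have $\rho(\alpha,1)=\min\{\beta,\ 1-1/(1+(e-1)\beta)\}$. Both terms exceed $1-e^{-\beta}$, because $e^{-\beta}>1-\beta$ and $e^\beta<1+(e-1)\beta$ for $0<\beta<1$. ∎

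**Remarks.** Hiding an optimal set from a value oracle goes back to Nemhauser and Wolsey (1978). The truncated count in the cost is of the type used by Svitkina and Fleischer (2011), and $\Theta$ is the coverage gadget of Feige (1998). Harshaw et al. (2019) proved the bound $1-e^{-\gamma}$ for functions of submodularity ratio $\gamma$. Theorem 3 shows that this bound, with $\gamma=1-\alpha$, persists in the smaller class of dominated differences. It therefore also holds for generalized curvature $\alpha$.

## 4 Application: Visibility in Link Recommendation

We now turn to the second family, where we bypass the generalized curvature altogether.

**The problem.** Each element of $V$ is a candidate link from a broadcaster to a follower. Given selected links $S$, a follower's feed contains her background stories and the stories of the broadcasters linked to her by $S$, newest first. The visibility $F(S)$ counts the stories that come from selected links and lie in the top $K$ positions. This count is summed over followers, integrated over $[0,T]$ and averaged over posting histories. The set $S$ may contain at most $c_k$ links from each part $V_k$ of a given partition of $V$, where $1\le c_k\le|V_k|$.

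We consider two input models, with $K$ given in unary in both.

- In the *recorded model*, the input lists the histories to be averaged. This is the empirical visibility of Gatmiry and Gomez Rodriguez (2018).
- In the *Poisson model*, broadcasters and backgrounds post according to independent Poisson processes on $[0,T]$. The rates are nonnegative integers, constant on each unit interval. The rates and the integer $T$ are given in unary.

### 4.1 A 1/2-approximation

Fix a history, a follower and a time. We call this a *snapshot*, and let $h(S)$ be the number of selected stories in the top $K$.

Give each story the score $K$ minus the number of newer background stories. Let $N_v(m)$ be the number of stories of score at least $m$ that link $v$ would bring to this feed, and put $N_S(m)=\sum_{v\in S}N_v(m)$. The $m$-th newest selected story is in the top $K$ exactly when its score is at least $m$. Scores do not increase with age, so
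$$h(S)=\max\{m\ge0:N_S(m)\ge m\}.$$
Thus $h(S)$ is the $h$-index (Hirsch, 2005) of the selected scores. It is nondecreasing in $S$, and
$$m>h(S)\quad\Longrightarrow\quad N_S(m)\le N_S(h(S)+1)\le h(S). \tag{4}$$

The marginal gains of $h$ need not decrease. We replace them by *prices*, defined by $\pi_v(S)=0$ for $v\in S$ and
$$\pi_v(S)=\max_{m>h(S)}\min\{m-h(S),\,N_v(m)\}\qquad\text{for }v\notin S.$$

**Lemma 4.** *For all $A,S\subseteq V$:*

*(a) $\pi_v(S)$ is nonincreasing in $S$;*

*(b) $h(A)\le h(S)+\sum_{v\in A}\pi_v(S)$;*

*(c) $\sum_{v\in S}\pi_v(S-v)\le h(S)$.*

*Proof.* (a) As $h(S)$ grows, the range of $m$ shrinks and no term increases.

(b) We may assume $m=h(A)>h(S)$. By (4), $N_{A\setminus S}(m)\ge m-h(S)$. Hence
$$\sum_{v\in A}\pi_v(S)\ge\sum_{v\in A\setminus S}\min\{m-h(S),N_v(m)\}\ge m-h(S).$$

(c) Assume $S\ne\emptyset$. For $v\in S$, let $m_v>h(S-v)$ attain the maximum that defines $\pi_v(S-v)$. Let $m=m_u$ be the smallest of these numbers. Then $\pi_v(S-v)\le N_v(m)$ for every $v\in S$, so the sum is at most $N_S(m)$. By (4) applied to $S-u$, the sum is also at most
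$$N_{S-u}(m)+\big(m-h(S-u)\big)\le m.$$
Finally, $\min\{m,N_S(m)\}\le h(S)$, again by (4). ∎

**Theorem 4.** *Under any partition matroid, a randomized polynomial-time algorithm finds a feasible set $R$ with $\mathbb E F(R)\ge OPT/2$ in the recorded model. In the Poisson model, it achieves $(1/2-\varepsilon)OPT$ in expected polynomial time by sampling histories.*

*Proof.* In the recorded model, $F$ is a nonnegative combination of polynomially many snapshots, since feeds change only when a story arrives.

*Relaxation.* Write $V=\{v_1,\dots,v_n\}$. For each snapshot, build an acyclic network with nodes $(m,i,a)$, where $0\le a\le m\le K$ and $0\le i\le n$. It has the following arcs:

- an arc from the source to $(m,0,0)$, with reward $m$;
- a *skip* arc from $(m,i-1,a)$ to $(m,i,a)$;
- a *take-$v_i$* arc from $(m,i-1,a)$ to $(m,i,\min\{m,a+N_{v_i}(m)\})$;
- an arc from $(m,n,m)$ to the sink.

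Source-to-sink paths correspond to pairs $(m,A)$ with $m\le h(A)$.

Consider the linear program that chooses $x\in\mathbb R^V_{\ge0}$ with $\sum_{v\in V_k}x_v\le c_k$ for all $k$, together with a unit flow in each network. In each network, the total flow on take-$v$ arcs must be at most $x_v$. The objective is the weighted sum of the rewards. The program has polynomial size and value at least $OPT$.

*Rounding.* Solve the program. From each part $V_k$, make $c_k$ independent draws. Each draw returns $v\in V_k$ with probability $x_v/c_k$, and otherwise returns nothing. The set $R$ of returned links is feasible.

Fix a snapshot whose flow has reward $y$. Decomposing the flow into paths gives a random set $A$, which we take independent of $R$, with $\mathbb Eh(A)\ge y$ and $\Pr[v\in A]\le x_v$. By Lemma 4(b),
$$y\le\mathbb Eh(R)+\sum_vx_v\,\mathbb E\pi_v(R).$$
Let $I_d$ be the outcome of draw $d$, and let $R_{-d}$ be the set returned by the other draws. An empty outcome has price zero. Lemma 4(a) and independence give
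$$\sum_vx_v\,\mathbb E\pi_v(R)\le\sum_d\sum_v\Pr[I_d=v]\,\mathbb E\pi_v(R_{-d})=\mathbb E\sum_d\pi_{I_d}(R_{-d}).$$
A term of the last sum is nonzero only if $I_d$ was drawn exactly once, and then $R_{-d}=R-I_d$. By Lemma 4(c), the sum is at most $h(R)$. Thus $y\le2\,\mathbb Eh(R)$, and summing over snapshots proves the first claim.

*Poisson model.* The visibility of any single history lies in $[0,nKT]$. Let $\hat F$ be the average over $\lceil n/\delta^2\rceil$ sampled histories. Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give $\mathbb E\max_S|\hat F(S)-F(S)|\le\delta nKT$. Running the algorithm on $\hat F$ therefore yields
$$\mathbb EF(R)\ge OPT/2-\delta nKT. \tag{5}$$
Let $B$ be the largest rate. If $OPT>0$, the broadcaster of some link has rate at least $1$ on some unit interval. Select only that link. At offset $s$ into the interval, it supplies the newest story with probability at least $(1-e^{-s})/(1+B)$. Integrating gives $OPT\ge1/(e(1+B))$, so an inverse-polynomial $\delta$ suffices. ∎

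**Remarks.** The additive guarantee (5) holds for any distribution of histories that can be sampled. The rounding step bounds a correlation gap in the sense of Agrawal et al. (2012), with prices playing the role that marginal gains play for submodular functions.

### 4.2 The factor 1/2 is optimal

For $K=1$, visibility is a weighted coverage function, so the factor $1-1/e$ is attainable. The next theorem shows that this fails for large $K$.

**Theorem 5.** *For every $\varepsilon>0$ there is a constant $K$ such that, in both models, approximating the optimal top-$K$ visibility under a partition matroid within $1/2+\varepsilon$ is NP-hard. This holds with one follower and unit capacities.*

*Proof.* Take a large integer $q$, set $K=q^3$, and apply Lemma 1 with $t=K$ and $\eta=q^{-2}$. Create a broadcaster for each $(u,a)\in U\times\Sigma'$, and put those with the same $u$ in one part. Add a broadcaster $*$ in a part of its own. Each broadcaster has a candidate link to the single follower. By monotonicity it suffices to consider bases, and a base consists of $*$ and a labeling.

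The timeline has one round for each pair of a test $(w,u_1,\dots,u_t)$ and a map $\zeta:\Sigma\to\{1,\dots,q\}$. A round consists of three unit intervals followed by $q^2$ units of silence.

1. In the first interval, $*$ posts $q^2$ stories.
2. In the second, the background posts $K-q^2$ stories.
3. In the third, $(u,a)$ posts one story for each $s$ such that $u_s=u$ and $\zeta(P_{uw}(a))=1$.

In the Poisson model, these counts are used as rates. The instance has polynomial size.

Fix a base. Let $X\le K$ be the number of positions of the test whose answer is mapped to $1$ by $\zeta$. In the recorded model, the number of selected stories in the top $K$ during the silence is
$$X+(q^2-X)_+=\max\{q^2,X\}. \tag{6}$$
Earlier rounds do not matter, because this round puts at least $K$ stories in the feed.

In the Poisson model, each of the three intervals contributes a Poisson number of stories to the feed, with standard deviation at most $\sqrt K$. Inserting or deleting one story changes the count by at most one. So the expected count is within $3\sqrt K$ of (6).

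In either model, the three active intervals contribute at most $3K$ per round. Hence $F$, divided by $q^2$ times the number of rounds, equals the average of (6) up to $O(q^{3/2})$.

In the YES case, the good labeling has $X=K$ with probability $1/q$ over $\zeta$, and $X=0$ otherwise. The average of (6) is $2q^2-q$.

In the NO case, a test with distinct answers has $X\sim\mathrm{Bin}(q^3,1/q)$. This variable has mean $q^2$ and standard deviation at most $q$, so (6) has mean at most $q^2+q$. The remaining tests add at most $\eta K=q$ to the average.

The ratio of the optimal values in the two cases is therefore at most $1/2+O(q^{-1/2})$. ∎

## 5 Conclusions

We have found the approximation threshold for dominated submodular costs over matroids, for every cost bound and every total curvature of the benefit. We have also found the threshold for top-$K$ visibility over partition matroids. Both algorithms use structure that the generalized curvature does not record: the underlying benefit in one case, and a system of decreasing prices in the other.

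Several questions remain. The instances in Theorem 5 group links from different broadcasters and allow zero rates. A factor above $1/2$ may therefore be possible for per-broadcaster budgets, or when $\xi$ is bounded. We also do not know whether Theorem 4 extends to all matroids.

## A Proof of Lemma 2

Assume $M>0$, since otherwise every term in (1) vanishes.

For $X\subseteq V\times\{1,\dots,L\}$ and a set $J$ of colors, let $X_J=\{v:(v,j)\in X\text{ for some }j\in J\}$. Let $\varphi_i(X)$ be the average of $g(X_J)$ over all $J$ of size $i$. This is a submodular function of $X$. Put $\omega_i=(1+1/L)^{i-L-1}$ and define
$$\Psi(X)=\sum_{i=1}^L\frac{\omega_i}{i}\varphi_i(X),\qquad \Phi(X)=\Psi(X)+\mu\sum_{(v,j)\in X}\ell(v).$$

The algorithm maintains a base $S$ with one color per element, encoded as a set $X$. A move either recolors an element or exchanges it for an element of any color, keeping $S$ a base. The algorithm makes moves as long as one increases $\Phi$ by more than $\delta M/r$. Since $0\le\Phi\le LrM$ on colored bases, there are at most $Lr^2/\delta$ moves. Each evaluation of $\Phi$ takes $2^L$ evaluations of $g$.

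Let $X$ be the final colored base and let $O$ be any base. There is a bijection $s:O\to S$, equal to the identity on $O\cap S$, such that each $S-s(o)+o$ is a base (Brualdi, 1969). Let $x\in X$ be the colored copy of $s(o)$. By submodularity, replacing $x$ by $(o,j)$ changes $\Phi$ by at least
$$\Psi((o,j)\mid X)-\Psi(x\mid X-x)+\mu\ell(o)-\mu\ell(s(o)).$$
This quantity is at most $\delta M/r$. Summing over $o$ and averaging over $j$ gives
$$\sum_{x\in X}\Psi(x\mid X-x)+\mu\ell(S)\ge\frac1L\sum_{j=1}^L\sum_{o\in O}\Psi((o,j)\mid X)+\mu\ell(O)-\delta M. \tag{7}$$

Write $\varphi_i=\varphi_i(X)$, and let $\psi_i$ be the average of $g(O\cup X_J)$ over $|J|=i$. The color classes are disjoint, so submodularity gives, for every $J$,
$$\sum_{v\in X_J}g(v\mid X_J-v)\le\sum_{j\in J}\big(g(X_J)-g(X_{J-j})\big),\qquad \sum_{j\in J}\sum_{o\in O}g(o\mid X_J)\ge|J|\,g(O\mid X_J).$$
Averaged over $|J|=i$, the two right-hand sides are $i(\varphi_i-\varphi_{i-1})$ and $i(\psi_i-\varphi_i)$. Thus (7) implies
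$$\sum_{i=1}^L\omega_i\Big[\Big(1+\frac1L\Big)\varphi_i-\varphi_{i-1}\Big]+\mu\ell(S)\ge\frac1L\sum_{i=1}^L\omega_i\psi_i+\mu\ell(O)-\delta M.$$
The sum on the left telescopes to $\omega_{L+1}\varphi_L=g(S)$.

The function $J\mapsto g(O\cup X_J)$ is submodular, so $\psi_i$ is concave in $i$. Hence
$$\psi_i\ge\Big(1-\frac iL\Big)g(O)+\frac iL\,g(S\cup O).$$
Finally, the identity $\omega_i/L=\omega_{i+1}-\omega_i$ and summation by parts give
$$\frac1L\sum_{i=1}^L\omega_i=1-\frac1{e_L},\qquad\frac1L\sum_{i=1}^L\frac iL\,\omega_i=\frac1{e_L}.$$
Substituting these yields (1). ∎

## B Proof of Lemma 3

Choose an integer $\tau\ge1$ with $(1+\beta\tau)e^{-\beta\tau}\le\eta$, and let $C=\lceil2(\tau+1)/\eta\rceil$. For integers $s\ge0$, define
$$z=1-\frac\beta r,\qquad d(s)=\frac\beta r\,(z^s-z^{\tau r})_+,\qquad p(s)=\sum_{s'\ge s}d(s').$$
The sequence $d$ is nonnegative, nonincreasing and convex. Both $d$ and $p$ vanish for $s\ge\tau r$. The inequality $d(s+k)\le z^kd(s)$ and direct summation give
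$$\frac{p(s)}r\le\frac{d(s)}\beta,\qquad p(0)=1-(1+\beta\tau)z^{\tau r}\in[1-\eta,1]. \tag{8}$$
Set $\Gamma(S)=p(0)-p(|S|)$ and
$$\Gamma_O(S)=\begin{cases}p(0)-p(i+j),&j\le b,\\[2pt] p(0)-\big(1-\frac{j-b}r\big)\,p(i+b),&j\ge b.\end{cases}$$

*Properties 1 and 2.* The two functions agree on typical sets, and $\Gamma(S)\le1-z^{|S|}$. Moreover, $\Gamma_O(O)=p(0)-\frac br\,p(b)\ge1-\eta-\frac br$ and $\Gamma_O(v)=d(0)\le1/r$.

*Property 3.* Let $\nu=(1-\beta)/\beta$ and $Q(i,j)=\sum_{s=j}^{b-1}d(i+s)$, which is zero for $j\ge b$. Define
$$F_2(S)=\nu\big(Q(0,0)-Q(i,j)\big),\qquad F_1=\Gamma_O+F_2.$$
Both functions are normalized. The marginal gains of a new element $v$ are as follows.

| Case | $\Gamma_O(v\mid S)$ | $F_2(v\mid S)$ |
|---|---|---|
| $v\in O,\ j<b$ | $d(i+j)$ | $\nu\,d(i+j)$ |
| $v\in O,\ j\ge b$ | $p(i+b)/r$ | $0$ |
| $v\notin O,\ j\le b$ | $d(i+j)$ | $\nu\,(d(i+j)-d(i+b))$ |
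| $v\notin O,\ j\ge b$ | $(1-\frac{j-b}r)\,d(i+b)$ | $0$ |

Within each row, the entries are nonnegative and nonincreasing in $i$ and $j$. For the third row this uses the convexity of $d$. The last two rows agree at $j=b$.

When $v\in O$ and $j$ passes from $b-1$ to $b$, the marginal cost drops to zero. The marginal benefit changes from $d(i+b-1)/\beta$ to $p(i+b)/r$, which is no larger by (8). Hence $F_1$ and $F_2$ are nondecreasing and submodular.

In every row, $F_2(v\mid S)\le\nu\,\Gamma_O(v\mid S)$. This is equivalent to $F_2(v\mid S)\le(1-\beta)F_1(v\mid S)$.

*Property 4.* A set of size at least $(\tau+1)r$ is always typical. For a smaller set, $\mathbb E\,j\le(\tau+1)r/C\le\eta r/2$. Hoeffding's inequality for sampling without replacement then gives $\Pr[j>b]\le e^{-\eta^2r/2}$. ∎
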